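# Tight bounds for Lipschitz geodesically convex optimization in positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Criscitiello (2026) and Wu et al. (2026) proved that Lipschitz geodesically convex (g-convex) optimization on hyperbolic space costs the Euclidean number of queries, $\epsilon^{-2}$, times a curvature factor. We show that lower bounds of this form stop at curvature zero, and we find what replaces them on the sphere.

Let $f$ be g-convex and $M$-Lipschitz on an open hemisphere, with a minimizer within distance $r<\pi/2$ of the pole. For small $\epsilon$, the dimension-independent number of exact first-order queries needed to reach accuracy $\epsilon Mr$ is
$$\Theta\!\left(\frac{1}{\epsilon^2\,(1+r^2\log(1/\epsilon))}\right).$$
The lower bound covers randomized algorithms. The upper bound is attained by the subgradient method. It also holds on every complete manifold of sectional curvature at least $1$, if $f$ is g-convex and $M$-Lipschitz near the ball of radius $r$ around its minimizer.

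For locating the minimizer, the saving is polynomial. Fix $0<\ell<r$. If $f$ has a sharp minimum on the hemisphere with condition number $\kappa$, then finding a point within distance $\ell$ of it takes $\kappa^{2-8\ell^2/\pi^2+o(1)}$ queries as $\kappa\to\infty$. The Euclidean exponent is $2$.

## 1 Introduction

We study the problem
$$\min_{x\in U} f(x), \tag{P}$$
where $U$ is an open subset of a Riemannian manifold and $f$ is Lipschitz and g-convex, possibly nonsmooth. The question is how many function values and subgradients an algorithm needs when the dimension is unrestricted.

In constant curvature $K\le0$ the answer is known. It is $\Theta(\epsilon^{-2})$ in Euclidean space (Nemirovsky and Yudin, 1983). It is $\Theta(\zeta_r\epsilon^{-2})$ in hyperbolic space, where $\zeta_r=r/\tanh r$ (Criscitiello, 2026; Wu et al., 2026). Since the hyperbolic bound is tight, we ask how far its range of geometries can be enlarged.

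The sphere is the natural next case. It has all the geometric objects in Criscitiello's proof: totally geodesic subspaces, convex halfspaces, reflections, and nested right triangles. The radii of these triangles obey $\sin r_{k+1}=\sin\theta\,\sin r_k$, which suggests an $\Omega(\epsilon^{-2})$ lower bound at each fixed radius. That bound is false.

### 1.1 Function classes, oracles, and query complexity

Let $\mathbb S^d\subset\mathbb R^{d+1}$ be the unit sphere, with $d\ge2$ and pole $o=(1,0,\dots,0)$. Let $\mathbb S^d_+=\{x\in\mathbb S^d:x_0>0\}$, and write $B(x,r)$ for a closed geodesic ball. For $0<r<\pi/2$ and $M>0$, define
$$\mathcal F^d_{r,M}=\left\{f:\mathbb S^d_+\to\mathbb R\ :\ \begin{array}{l}f\text{ is g-convex and $M$-Lipschitz},\\ f\text{ has a minimizer }x^*\in B(o,r)\end{array}\right\}.$$
With $f^*=\min f$, our first problem is
$$\text{given }f\in\mathcal F^d_{r,M},\quad\text{find $x$ with }f(x)-f^*\le\epsilon Mr. \tag{Lip}$$

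For $\kappa\ge1$, call $f\in\mathcal F^d_{r,M}$ *$\kappa$-sharp* if $f(x)-f^*\ge(M/\kappa)\operatorname{dist}(x,x^*)$ for all $x$. For $0<\ell<r$, our second problem is
$$\text{given a $\kappa$-sharp }f\in\mathcal F^d_{r,M},\quad\text{find $x$ with }\operatorname{dist}(x,x^*)\le\ell. \tag{Loc}$$

An *oracle* for $f$ is a fixed map sending each $x$ to $f(x)$ and one subgradient at $x$. An algorithm knows the parameters, queries adaptively anywhere in $\mathbb S^d_+$, and outputs a point. Only queries are counted.

Let $T_{\epsilon,r}$ be the least $T$ such that, in every dimension, some deterministic algorithm solves (Lip) with at most $T$ queries for every $f$ and every oracle. Define $T^{\rm rand}_{\epsilon,r}$ in the same way for randomized algorithms that succeed with probability at least $2/3$ on each instance. Let $N_{\kappa,r,\ell}$ and $N^{\rm rand}_{\kappa,r,\ell}$ be the corresponding quantities for (Loc).

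None of these depends on $M$. For curvature $K>0$, replace $r$ and $\ell$ by $r\sqrt K$ and $\ell\sqrt K$.

### 1.2 Previous bounds and the main results

Zhang and Sra (2016) proved the $O(\zeta_r/\epsilon^2)$ upper bound in negative curvature. Criscitiello and Boumal (2023) matched it for a restricted class of algorithms. The two 2026 papers above matched it for all deterministic algorithms.

In nonnegative curvature, the subgradient method of Ferreira and Oliveira (1998) satisfies the Euclidean bound $O(\epsilon^{-2})$, by the analysis of Bento, Ferreira and Melo (2017). We know of no better dimension-independent bound for (Lip), and of no earlier tight lower bound on a spherical cap of fixed radius. Smooth problems and fixed-dimensional problems are treated by Martínez-Rubio (2022) and by Criscitiello, Martínez-Rubio and Boumal (2023).

**Theorem 1.1 (Tight bound on the sphere).** *There are absolute constants $c,C,\epsilon_0>0$ such that, for all $0<r<\pi/2$ and $0<\epsilon\le\epsilon_0$,*
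$$\frac{c}{\epsilon^2(1+r^2\log(1/\epsilon))}\ \le\ T^{\rm rand}_{\epsilon,r}\ \le\ T_{\epsilon,r}\ \le\ \frac{C}{\epsilon^2(1+r^2\log(1/\epsilon))}.$$
*The lower bound holds even if the algorithm is told $f^*$.*

At a fixed radius, the optimal error after $T$ queries therefore has order $M/\sqrt{T\log T}$ as $T\to\infty$. The picture for constant curvature is now as follows.

| Curvature | Complexity of (Lip), up to absolute constants, for small $\epsilon$ |
|---|---|
| $K<0$ | $\epsilon^{-2}\,(1+r\sqrt{-K})$ |
| $K=0$ | $\epsilon^{-2}$ |
| $K>0$, with $r\sqrt K<\pi/2$ | $\epsilon^{-2}\,/\,(1+Kr^2\log(1/\epsilon))$ |

The upper bound uses neither symmetry nor an upper curvature bound.

**Theorem 1.2 (The subgradient method in positive curvature).** *Let $\mathcal M$ be a complete manifold of dimension at least $2$ and sectional curvature at least $1$. Let $0<r\le\pi$ and $0<\epsilon<1$. Suppose $f$ is g-convex and $M$-Lipschitz on an open set containing $B(x^*,r)$, where $x^*$ minimizes $f$. From $y_0\in B(x^*,r)$, iterate*
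$$y_{k+1}=\exp_{y_k}\!\Big(-\frac{\epsilon r}{4}\,\frac{g_k}{\|g_k\|}\Big),\qquad g_k\in\partial f(y_k).$$
*The iteration is well defined until $f(y_k)-f^*\le\epsilon Mr$, and this occurs for some*
$$k\le\frac{16}{\epsilon^2}\min\Big\{1,\ \frac{4\pi^2}{r^2\log(1/\epsilon)}\Big\}.$$

The saving is only logarithmic because a hard instance can be placed in a small, nearly flat ball. Problem (Loc) excludes this, and there the exponent itself changes.

**Theorem 1.3 (Exact localization exponent).** *For fixed $0<\ell<r<\pi/2$,*
$$\lim_{\kappa\to\infty}\frac{\log N_{\kappa,r,\ell}}{\log\kappa}=\lim_{\kappa\to\infty}\frac{\log N^{\rm rand}_{\kappa,r,\ell}}{\log\kappa}=2-\frac{8\ell^2}{\pi^2}.$$

Every exponent in $(0,2)$ occurs. In Euclidean space the exponent is always $2$. The hard functions of Wu et al. (2026) are sharp, and they give exponent $2$ for deterministic algorithms on hyperbolic space when $\ell<r/2$.

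### 1.3 Constructions and geometric ideas

**First-order supports are no longer sharp.** The hyperbolic lower bound starts from the fact that the subgradient inequality can be an equality at any prescribed point (Criscitiello and Boumal, 2023, Proposition 35; Criscitiello, 2026, Proposition 2.2). In particular, a subgradient of full size can be almost perpendicular to the direction of a distant minimizer. The witnesses are distance functions, which have a crease along a geodesic.

Positive curvature forbids this. A g-convex function that is constant on a geodesic of length $D$ grows away from its interior at most like the power $1+D^2/\pi^2$ of the distance (Lemma 3.1). This has the following consequence (Proposition 3.2).

> **Subgradients point closer to the minimizer.** Let the curvature be at least $1$, let $D=\operatorname{dist}(y,x^*)$, and let $f$ be g-convex and $M$-Lipschitz near $B(x^*,D)$, with $f(y)>f^*$. For $g\in\partial f(y)$, the angle $\theta$ between $-g$ and the direction to $x^*$ satisfies
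> $$\cos\theta\ \ge\ \frac12\Big(\frac{f(y)-f^*}{MD}\Big)^{\pi^2/(\pi^2+D^2)}.$$

The usual inequality has exponent $1$. At a gap of order $\epsilon$, the gain is roughly $\exp(cD^2\log(1/\epsilon))$. The subgradient method therefore moves quickly until $D$ has order $1/\sqrt{\log(1/\epsilon)}$.

**A hard function from weighted powers.** Distance to a halfspace is not g-convex on the sphere, so the ramps of the hyperbolic construction are unavailable. We instead take a maximum $H$ of linear forms and use
$$(H+b)^p/\psi^{p-1}.$$
Here $\psi$ is a concave weight on a ball of radius $R$, and $1/p=1-4R^2/\pi^2$. The concavity of $\psi$ pays for the nonconvexity of $H$. The price is that a slope $d^{-1/2}$ becomes $d^{-p/2}$, which is a constant-factor loss when $R^2\log d\le1$.

**Probing uphill.** The angle inequality uses the weight $\sin(\pi t/D)$, which vanishes at both ends of a geodesic. The hard function uses $\cos(\pi t/2R)$, which vanishes at one end. The resulting factor $4$ matters in Theorem 1.3. We recover it with a new algorithm that searches uphill from its current point before each step. The search supplies the boundary information at the end where the weight does not vanish.

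Several ingredients have precedents.

- Using a power of a quotient to create convexity on a spherical cap is an idea of Kendall (1991). Related tradeoffs between radius and exponent occur for manifold-valued martingales (Picard, 1991).
- Lemma 3.1 combines a second-variation argument like that of Cheeger and Gromoll (1972) with a multi-point maximum principle, as in Korevaar (1983) and Andrews and Clutterbuck (2013).
- Hiding a sign vector in a maximum is classical (Nemirovsky and Yudin, 1983). Our randomized version follows the string-guessing view of Braun, Guzmán and Pokutta (2017).
- Stepping with a gradient from a nearby uphill point resembles the method of Foret et al. (2021).

The contributions here are the growth and angle inequalities, the hard functions, the probing algorithm, and the resulting complexity bounds.

**Organization.** Section 2 collects background. Section 3 proves Theorem 1.2 and the upper bound in Theorem 1.1. Section 4 proves both lower bounds. Section 5 proves the upper bound in Theorem 1.3. Sections 3–5 are independent of each other, and each chooses its own $p$ and $\psi$.

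## 2 Geometric background

### 2.1 Geodesic convexity and comparison

A function on an open set $U\subseteq\mathcal M$ is *g-convex* if it is convex along every geodesic segment contained in $U$. This is a local property. A vector $g\in\mathrm T_y\mathcal M$ is a *subgradient* at $y$ if
$$f(\exp_y v)\ge f(y)+\langle g,v\rangle$$
whenever the segment $\{\exp_y(tv):0\le t\le1\}$ lies in $U$. Subgradients exist (Udrişte, 1994), and they have norm at most $M$ if $f$ is $M$-Lipschitz.

We use two elementary facts about touching functions.

- If a smooth function touches a g-convex $f$ from below near $y$, its gradient at $y$ is a subgradient of $f$.
- If $\phi$ is convex on an interval, $\beta$ is $C^2$, and $\phi-\beta$ has an interior local maximum at $t_0$, then $\beta''(t_0)\ge0$.

Suppose $\mathcal M$ is complete with nonnegative curvature. Let $u$ be the initial unit velocity of a minimizing geodesic from $y$ to $x$, of length $D$. Toponogov's theorem (Cheeger and Ebin, 1975, Chapter 2) gives
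$$\operatorname{dist}(\exp_y v,x)^2\le D^2-2D\langle u,v\rangle+\|v\|^2. \tag{hinge}$$

### 2.2 The sphere

A unit-speed geodesic of $\mathbb S^d$ satisfies $\gamma''=-\gamma$ in $\mathbb R^{d+1}$. The function $\varrho=\operatorname{dist}(\cdot,o)$ is g-convex on $\mathbb S^d_+$. Away from $o$, its Hessian is $0$ in the radial direction and $\cot\varrho$ in the orthogonal directions.

Let $\Pi$ be metric projection onto a cap $B(o,s)$ with $s<\pi/2$. Then
$$\operatorname{dist}(\Pi y,x)\le\operatorname{dist}(y,x)\quad\text{if }x\in B(o,s)\text{ and }\operatorname{dist}(y,x)<\pi/2. \tag{projection}$$
Indeed, a point $y$ outside the cap equals $\cos t\,\Pi y+\sin t\,n$, where $n$ is the outward unit normal and $0<t<\pi/2$. Since $\langle n,x\rangle\le0$, we get $0<\langle y,x\rangle\le\cos t\,\langle\Pi y,x\rangle$.

For $P\ne0$ in $\mathbb R^{d+1}$, write $[P]=P/\|P\|$ and $f[P]=f([P])$. If $x\in\mathbb S^d$ and $\|v\|<1$, then
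$$\operatorname{dist}(x,[x+v])\le\arcsin\|v\|\le2\|v\|. \tag{2.1}$$
Let $f$ be g-convex on $\mathbb S^d_+$, let $g\in\partial f([P])$, and let $D=\operatorname{dist}([P],[Q])$. Since $\langle g,P\rangle=0$, the subgradient inequality reads
$$f[Q]-f[P]\ge c_{P,Q}\,\langle g,Q-P\rangle,\qquad c_{P,Q}=\frac{D}{\|Q\|\sin D}. \tag{2.2}$$
If $\frac12\le\|Q\|\le2$ and $D\le\pi/2$, then $\frac12\le c_{P,Q}\le4$.

### 2.3 Weighted powers

One calculation underlies all three theorems. Let $a$ and $\psi$ be positive $C^2$ functions of one variable, and let $p>1$. Put $z=a/\psi$ and $\beta=a^p/\psi^{p-1}=\psi z^p$. Using $\psi z'=a'-z\psi'$, we find
$$\begin{aligned}\beta'&=pz^{p-1}a'-(p-1)z^p\psi',\\ \beta''&=pz^{p-1}a''-(p-1)z^p\psi''+p(p-1)\psi z^{p-2}(z')^2.\end{aligned} \tag{power rule}$$

> **The critical exponent.** Suppose $a''=-a$ and $\psi''=-\omega^2\psi$. If $(p-1)\omega^2\ge p$, then $\beta$ is convex. If $(p-1)\omega^2<p$, then $\beta''<0$ wherever $z'=0$.

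The first case produces hard functions. The second produces maximum principles.

## 3 The angle inequality and the subgradient method

In this section $\mathcal M$ is complete with sectional curvature at least $1$. We scale $f$ so that $M=1$.

### 3.1 Growth away from a geodesic

Let $\gamma:[0,D]\to\mathcal M$ be a unit-speed geodesic, and let $0<w\le D$. Set
$$p=1+\frac{D^2}{\pi^2},\qquad\psi(t)=\frac w\pi\sin\frac{\pi t}{D}.$$
The *$w$-spindle* of $\gamma$ is $\bigcup_t B(\gamma(t),\psi(t))$. Note that $|\psi'|\le1$ and $(p-1)\psi''=-\psi$.

**Lemma 3.1 (Growth in a spindle).** *Let $f$ be g-convex and $1$-Lipschitz on an open set containing the $w$-spindle. Put $m=\max\{f(\gamma(0)),f(\gamma(D))\}$. If $0<t<D$ and $\operatorname{dist}(x,\gamma(t))\le\psi(t)$, then*
$$f(x)\le m+\frac{\operatorname{dist}(x,\gamma(t))^p}{\psi(t)^{p-1}}.$$

*Proof.* On the compact set of pairs $(t,x)$ with $\operatorname{dist}(x,\gamma(t))\le\psi(t)$, consider
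$$\Phi(t,x)=f(x)-m-\frac{\operatorname{dist}(x,\gamma(t))^p}{\psi(t)^{p-1}}.$$
The quotient is at most $\psi(t)$, so it extends continuously by zero at $t=0$ and $t=D$. We have $f(x)\le m+\operatorname{dist}(x,\gamma(t))$. Hence $\Phi\le0$ whenever that distance equals $0$ or $\psi(t)$.

Suppose $\Phi$ has a positive maximum at $(t_0,\tilde x)$. Then $0<t_0<D$, and $L_0=\operatorname{dist}(\tilde x,\gamma(t_0))$ lies in $(0,\psi(t_0))$. Let $\Gamma:[0,L_0]\to\mathcal M$ be a unit-speed minimizing geodesic from $\gamma(t_0)$ to $\tilde x$. Write
$$\gamma'(t_0)=\alpha\Gamma'(0)+E(0),$$
where $E$ is parallel along $\Gamma$ and normal to it. Thus $\|E\|^2=1-\alpha^2$.

Given a vector field $J$ along $\Gamma$ with $J(0)=\gamma'(t_0)$, let $L(s)$ be the length of the curve $\tau\mapsto\exp_{\Gamma(\tau)}(sJ(\tau))$. This curve joins $\gamma(t_0+s)$ to $x(s)=\exp_{\tilde x}(sJ(L_0))$. The function $L$ is smooth near $0$. It bounds the distance between these endpoints from above, with equality at $s=0$. Therefore
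$$f(x(s))-\beta(s)\ \text{ has a local maximum at }s=0,\qquad\beta(s)=\frac{L(s)^p}{\psi(t_0+s)^{p-1}}. \tag{3.1}$$

**Moving one endpoint.** Take $J=(1-\tau/L_0)(\alpha\Gamma'+E)$. Then $x(s)=\tilde x$, so $\beta'(0)=0$. The first variation formula gives $L'(0)=-\alpha$. By (power rule),
$$|\alpha|=\frac{p-1}{p}\,\frac{L_0}{\psi(t_0)}\,|\psi'(t_0)|\le\frac{p-1}{p}.$$

**Moving both endpoints.** Now take
$$J=E+\Big(\alpha+\tau\,\frac{\psi'(t_0)}{\psi(t_0)}\Big)\Gamma'.$$
Then $L'(0)=L_0\psi'(t_0)/\psi(t_0)$, so $L(s)/\psi(t_0+s)$ is stationary at $0$. The normal part of $J$ is parallel, and both endpoints move along geodesics. The second variation formula therefore gives
$$L''(0)=-\int_0^{L_0}\langle\mathrm{Rm}(E,\Gamma')\Gamma',E\rangle\,d\tau\le-(1-\alpha^2)L_0.$$
By (power rule),
$$\frac{\beta''(0)}{\beta(0)}\le-p(1-\alpha^2)+1\le-(p-1)+\frac{(p-1)^2}{p}<0.$$
But $f(x(s))$ is convex, so (3.1) forces $\beta''(0)\ge0$. This is a contradiction. ∎

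### 3.2 The angle inequality

**Proposition 3.2.** *In the setting of Lemma 3.1, put $y=\gamma(0)$ and $u=\gamma'(0)$. Suppose $f(y)-f(\gamma(D))\ge\delta>0$. Then every $g\in\partial f(y)$ is nonzero, and $\cos\theta=-\langle g,u\rangle/\|g\|$ satisfies*
$$D\cos\theta\ \ge\ \frac\delta2\Big(\frac w\delta\Big)^{D^2/(\pi^2+D^2)}. \tag{angle inequality}$$

*Proof.* The subgradient inequality along $\gamma$ gives $g\ne0$ and
$$D\cos\theta\ge D\|g\|\cos\theta\ge\delta. \tag{3.2}$$
This settles the case $\delta\ge w$, so assume $\delta<w$.

Put $k=w/D$. For $0<\rho<k$, let $x_t=\exp_y(t(u+\rho g/\|g\|))$. As $t\downarrow0$, we have $\operatorname{dist}(x_t,\gamma(t))/t\to\rho$ and $\psi(t)/t\to k$. Bound $f(x_t)-f(y)$ from below by the subgradient inequality and from above by Lemma 3.1. Dividing by $t$ and letting $t\downarrow0$ gives
$$\|g\|(\rho-\cos\theta)\le\rho^p/k^{p-1}. \tag{3.3}$$
Choose $\rho=k(\delta/w)^{1/p}$. The right side becomes $\delta/D$, which is at most $\|g\|\cos\theta$ by (3.2). Hence $\cos\theta\ge\rho/2$. Finally, $D\rho=\delta(w/\delta)^{1-1/p}$ and $1-1/p=D^2/(\pi^2+D^2)$. ∎

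Since $\psi(t)\le t$, the spindle lies in $B(\gamma(D),D)$. Taking $w=D$ gives the inequality displayed in Section 1.3.

*Remark 3.3.* Inequality (3.3) needs only $g\ne0$ and $f(\gamma(D))\le f(y)$. For small $\rho$ it forces $\cos\theta>0$. So if $g\ne0$ is perpendicular to $u$, the subgradient inequality at $\gamma(D)$ is always strict. Thus the sharp-support property behind the hyperbolic construction fails at every scale.

### 3.3 The upper bounds

**Proof of Theorem 1.2.** Set
$$\delta=\frac{\epsilon r}2,\qquad w=\frac{\sqrt\epsilon\,r}2,\qquad h=\frac{\epsilon r}4,\qquad\lambda=\frac{\log(1/\epsilon)}{4\pi^2}.$$
We measure progress toward the target $x^\circ=x^*$. Put $D_k=\operatorname{dist}(y_k,x^\circ)$, and suppose that $D_k\le r$ and $f(y_k)-f(x^\circ)\ge\delta$. Let $\theta_k$ be the angle between $-g_k$ and a minimizing geodesic to $x^\circ$. We claim that
$$D_k\cos\theta_k\ge h\,e^{\lambda D_k^2}.$$

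If $D_k\ge w$, the $w$-spindle lies in $B(x^*,r)$. The claim then follows from (angle inequality), because $w/\delta=\epsilon^{-1/2}$ and $D_k\le\pi$. If $D_k<w$, then $\lambda D_k^2\le\epsilon\log(1/\epsilon)/16<\log2$. The claim then follows from (3.2), which needs no spindle.

By (hinge),
$$D_{k+1}^2\le D_k^2-2h^2e^{\lambda D_k^2}+h^2\le D_k^2-h^2e^{\lambda D_k^2}. \tag{3.4}$$
In particular, $y_{k+1}\in B(x^*,r)$. Using $e^s\ge1+s$, we obtain
$$e^{-\lambda D_{k+1}^2}\ge e^{-\lambda D_k^2}+\lambda h^2. \tag{potential}$$
This potential can increase by at most $1-e^{-\lambda r^2}\le\min\{\lambda r^2,1\}$ in total. So $f(y_k)<f(x^\circ)+\delta$ for some $k\le h^{-2}\min\{r^2,1/\lambda\}$, which is the stated bound. ∎

**Proof of the upper bound in Theorem 1.1.** The ball $B(x^*,r)$ may leave the hemisphere, so we add a projection. Keep the same parameters. Start at $o$, and project each iterate onto the cap
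$$\mathcal C=B(o,\min\{r,\pi/2-w\}).$$

We first find a target $x^\circ\in\mathcal C$ with $f(x^\circ)\le f^*+\delta$. If $x^*\in\mathcal C$, take $x^\circ=x^*$. Otherwise $x^*$ is at distance $\eta<w<\pi/4$ from the equator.

The Lipschitz function $f$ extends continuously to the equator. The extension is convex along short equatorial arcs, since they are limits of segments in $\mathbb S^d_+$. A periodic convex function is constant, and any two points of the equator lie on a great circle within it. So $f$ is constant on the equator, with value at most $f^*+\eta$. Convexity along a diameter gives $f(o)\le f^*+\eta$.

Let $x^\circ\in\mathcal C$ be the point at distance $w-\eta$ from $x^*$ on the segment to $o$. Then
$$f(x^\circ)-f^*\le\frac{(w-\eta)\,\eta}{\pi/2-\eta}\le\frac{w^2}{\pi}\le\delta.$$

The $w$-spindle of any segment in $\mathcal C$ lies in $\mathbb S^d_+$. Hence (3.4) holds before projecting. It also holds after projecting, by (projection) and $D_k\le r<\pi/2$. The preceding argument gives an iterate with $f(y_k)\le f^*+2\delta=f^*+\epsilon r$, with the same bound on $k$. Output the best point queried. ∎

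## 4 Power lifting and the lower bounds

Fix $0<R<\pi/2$, and set
$$\omega=\frac{\pi}{2R},\qquad p=\frac{1}{1-4R^2/\pi^2},\qquad\psi(x)=\frac{\cos(\omega\varrho(x))}{\omega}.$$
Thus $\omega>1$ and $(p-1)\omega^2=p$. On the open ball $\{\varrho<R\}$, the weight $\psi$ is smooth, with $0<\psi\le R$ and $\|\nabla\psi\|\le1$.

### 4.1 A g-convex power lifting

**Lemma 4.1.** *Let $H\ge0$ be a maximum of finitely many linear forms on $\mathbb R^{d+1}$, and let $b>0$. Then $(H+b)^p/\psi^{p-1}$ is g-convex on $\{\varrho<R\}$.*

*Proof.* The Hessian of $\psi$ has radial eigenvalue $-\omega^2\psi$. Its other eigenvalues equal $-\sin(\omega\varrho)\cot\varrho$. These are at most $-\omega^2\psi$, because $\tan(\omega\varrho)\ge\omega\tan\varrho$. So $\psi''\le-\omega^2\psi$ along unit-speed geodesics, including at $o$ by continuity.

Near any point, $H$ is the maximum of the forms $A$ that are active there. Each of them has $A+b>0$ nearby, and $A''=-A$ along unit-speed geodesics. With $z=(A+b)/\psi$, (power rule) gives
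$$\Big(\frac{(A+b)^p}{\psi^{p-1}}\Big)''\ge-pz^{p-1}A+pz^p\psi=pz^{p-1}b>0.$$
The function is therefore locally a maximum of g-convex functions. ∎

### 4.2 The hard function

Fix $0<\eta\le\frac14$ and a dimension $d\ge\max\{2,\tan^2R\}$. Define
$$R_j=(1-j\eta)R\quad(j=1,2,3),\qquad\alpha=\frac{\tan R_2}{\sqrt d}\le1,\qquad b=\frac{\cos(\omega R_2)}{\omega\sqrt d}.$$
For each sign vector $\sigma\in\{-1,1\}^d$, let
$$x^\sigma=\cos R_2\cdot(1,\alpha\sigma),\qquad H_\sigma(x)=\max_{1\le i\le d}|x_i-\alpha\sigma_ix_0|,\qquad F_\sigma=\frac{(H_\sigma+b)^p}{\psi^{p-1}}.$$
Then $\varrho(x^\sigma)=R_2$ and $H_\sigma(x^\sigma)=0$. With $Z=2\pi/\eta$ and $\Lambda=2pZ^p/\eta$, define on $\mathbb S^d_+$
$$f_\sigma=\begin{cases}\max\{F_\sigma,\ \Lambda(\varrho-R_2)\}&\text{if }\varrho\le R_1,\\ \Lambda(\varrho-R_2)&\text{if }\varrho>R_1.\end{cases} \tag{hard function}$$

**Lemma 4.2.** *The function $f_\sigma$ is g-convex and $\Lambda$-Lipschitz on $\mathbb S^d_+$. The value $f_\sigma(x^\sigma)$ does not depend on $\sigma$, and*
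$$f_\sigma(x)-f_\sigma(x^\sigma)\ge d^{-p/2}\operatorname{dist}(x,x^\sigma). \tag{sharpness}$$

*Proof.* **Convexity and Lipschitz continuity.** The function $H_\sigma$ is $\sqrt2$-Lipschitz and vanishes at $x^\sigma$. On $B(o,R_1)$ we therefore have
$$H_\sigma+b\le(2\sqrt2+1)R\le4R,\qquad\psi\ge\frac{\sin(\pi\eta/2)}{\omega}\ge\frac{2\eta R}{\pi}.$$
So $z=(H_\sigma+b)/\psi\le Z$ and $F_\sigma\le RZ^p$ there. By (power rule), the Lipschitz constant of $F_\sigma$ on this ball is at most $\sqrt2\,pZ^{p-1}+(p-1)Z^p\le\Lambda$.

Where $\varrho=R_1$, we have $\Lambda(\varrho-R_2)=2pRZ^p>F_\sigma$. The two cases of the definition thus agree near that sphere. By Lemma 4.1, $f_\sigma$ is locally g-convex and locally $\Lambda$-Lipschitz. Both properties then hold on the whole hemisphere.

**Sharpness.** Near $x^\sigma$ we have $f_\sigma=F_\sigma$. At $x^\sigma$ we have $z=d^{-1/2}$, and the value $\psi z^p$ does not depend on $\sigma$. The vector $x_0(1,\alpha\sigma)$ lies on the line spanned by $x^\sigma$, so
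$$\sqrt d\,H_\sigma(x)\ge\|x-x_0(1,\alpha\sigma)\|\ge\sin\operatorname{dist}(x,x^\sigma).$$
Along a unit-speed geodesic leaving $x^\sigma$, the initial slope of $H_\sigma$ is therefore at least $z$. That of $\psi$ is at most $1$. By (power rule), the initial slope of $F_\sigma$ is at least $pz^p-(p-1)z^p=d^{-p/2}$. Convexity now gives (sharpness). ∎

### 4.3 Hiding the minimizer

Put $\nu=1-\sin^2R_3/\sin^2R_2>0$.

**Proposition 4.3.** *There are oracles for the functions $f_\sigma$ with the following property. If $d\ge(4T+2)/\nu$, then for every randomized algorithm making at most $T$ queries there is a $\sigma$ on which its output $\hat x$ satisfies*
$$\mathbb P\big(\operatorname{dist}(\hat x,x^\sigma)\le R_3\big)\le\tfrac12.$$

*Proof.* **Specifying the oracle.** Given a query $x$, order the indices $1,\dots,d$ by decreasing $|x_i|$, breaking ties by index. Let $i$ be the first index that attains the maximum in $H_\sigma(x)$. Let $A(x')=\pm(x'_i-\alpha\sigma_ix'_0)$, with the sign chosen so that $A(x)=H_\sigma(x)$. Take the plus sign if both work.

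If $\varrho(x)<R_1$ and $f_\sigma(x)=F_\sigma(x)$, return the gradient of $(A+b)^p/\psi^{p-1}$. Otherwise $\varrho(x)>R_2$, and we return $\Lambda\nabla\varrho(x)$. In both cases this is the gradient of a smooth function touching $f_\sigma$ from below, so it is a subgradient.

Call an index $j$ *opposed* if $\sigma_jx_j\le0$. For an opposed $j$ and any later index $k$,
$$|x_j-\alpha\sigma_jx_0|=|x_j|+\alpha x_0\ge|x_k-\alpha\sigma_kx_0|.$$
The value and the subgradient are thus determined by $x$ and the signs up to and including the first opposed index. If no index is opposed, they are determined by all the signs.

**Revealing signs.** Let $\sigma$ be uniformly random, and fix the algorithm's random choices. At each query, reveal the still unknown signs in the above order. Stop when a newly revealed index is opposed or no unknown sign remains. The known signs then determine the answer.

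Each newly revealed index is opposed with conditional probability at least $\frac12$. So the set $S$ of indices revealed during the whole run has $\mathbb E|S|\le2T$. Given the revealed signs, $\hat x$ is determined, and the other signs are independent and uniform.

**The output.** Write $\hat x=(\cos t,\sin t\cdot v)$ with $v\in\mathbb R^d$ a unit vector, and put $Y=\langle v,\sigma\rangle/\sqrt d$. Splitting the inner product over $S$ and its complement gives
$$\mathbb EY^2\le\frac{\mathbb E|S|+1}{d}\le\frac{2T+1}{d}\le\frac\nu2.$$
By Cauchy–Schwarz,
$$\langle\hat x,x^\sigma\rangle^2\le\cos^2R_2+Y^2\sin^2R_2.$$
If $\operatorname{dist}(\hat x,x^\sigma)\le R_3$, the left side is at least $\cos^2R_3$, which forces $Y^2\ge\nu$. By Markov's inequality, this has probability at most $\frac12$. Averaging over the algorithm's random choices and selecting $\sigma$ completes the proof. ∎

### 4.4 The lower bounds

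**Proof of the lower bound in Theorem 1.1.** Let $T=T^{\rm rand}_{\epsilon,r}$, and choose
$$d=8T+4,\qquad\eta=\tfrac14,\qquad R=\min\{r,(\log d)^{-1/2}\}.$$
Then $R\le1$, so $d\ge4>\tan^2R$. Also $\nu=1-1/(4\cos^2(R/4))\ge\frac12$, so Proposition 4.3 applies. Moreover,
$$p-1=\frac{4R^2}{\pi^2-4R^2}\le R^2.$$
Hence $p\le2$, $\Lambda\le1024\pi^2$, and $d^{-p/2}\ge(ed)^{-1/2}$.

The functions $(M/\Lambda)f_\sigma$ belong to $\mathcal F^d_{r,M}$ and share one minimum value. Apply (sharpness) and Proposition 4.3, with $R_3=R/4$. On one of these functions, with probability at least $\frac12$, the output has gap greater than $c_0MR/\sqrt d$, where $c_0\in(0,1)$ is absolute.

Success with probability $2/3$ therefore requires $\epsilon r\ge c_0R/\sqrt d$. Since $R^2\ge r^2/(1+r^2\log d)$, this gives
$$d\,(1+r^2\log d)\ge c_0^2/\epsilon^2.$$
Either $d\ge\epsilon^{-2}$ or $\log d\le2\log(1/\epsilon)$. In both cases,
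$$8T+4\ge\frac{c_0^2}{2\epsilon^2(1+r^2\log(1/\epsilon))}.$$
For $\epsilon$ below an absolute constant, the right side is at least $8$ for every $r<\pi/2$. Then $T$ is at least one sixteenth of it. ∎

**Proof of the lower bound in Theorem 1.3.** Fix $R\in(\ell,r)$, and fix $\eta$ small enough that $R_3\ge\ell$. For large $\kappa$, take $d=\lfloor(\kappa/\Lambda)^{2/p}\rfloor$. By Lemma 4.2, each $(M/\Lambda)f_\sigma$ lies in $\mathcal F^d_{r,M}$ and is $\kappa$-sharp. Proposition 4.3 gives $N^{\rm rand}_{\kappa,r,\ell}>(\nu d-2)/4$. Consequently,
$$\liminf_{\kappa\to\infty}\frac{\log N^{\rm rand}_{\kappa,r,\ell}}{\log\kappa}\ge\frac2p=2-\frac{8R^2}{\pi^2}.$$
Let $R\downarrow\ell$. ∎

## 5 Probing uphill and the exact localization exponent

The angle inequality suggests the exponent $2\pi^2/(\pi^2+\ell^2)$ for (Loc), which exceeds the lower bound just proved. We now close this gap.

Let $f\in\mathcal F^d_{r,1}$ be $\kappa$-sharp, with $\kappa\ge2$, and put $\mu=1/\kappa$. Fix $\omega\in(\frac{\pi}{2\ell},\frac\pi\ell)$ and $\ell_0\in(\frac{\pi}{2\omega},\ell)$. Define
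$$p=\frac{\omega^2}{\omega^2-1},\qquad\eta=-\cos(\omega\ell_0)\in(0,1),\qquad w=\min\Big\{\frac{\eta}{32\omega^2},\ \frac{\pi/2-r}{5}\Big\},$$
$$\psi(t)=w(\cos\omega t+\eta),\qquad\psi_0=\psi(0)\le2w.$$
The weight is positive on $[0,\ell_0)$, vanishes at $\ell_0$, and satisfies
$$(p-1)\psi''+p\psi=pw\eta. \tag{5.1}$$
By (2.1), $f[x+v]$ is defined whenever $x\in B(o,r)$ and $\|v\|\le2w$. Constants in this section depend only on $r,\ell,\ell_0,\omega$.

### 5.1 A boundary maximum principle

Fix $y\in B(o,r)$. For a unit vector $e\in\mathbb R^{d+1}$, not necessarily tangent at $y$, define
$$\phi_e(z)=f[y+z\psi_0e]-f(y),\qquad V(e)=\max_{0\le z\le1}\{\phi_e(z)-2\psi_0z^p\}\ge0.$$
The quantity $V(e)$ involves only a one-dimensional search from $y$. The next lemma shows that it controls $f$ near a geodesic that the algorithm does not know.

**Lemma 5.1.** *Let $\gamma:[0,\ell_0]\to B(o,r)$ be a unit-speed geodesic from $y$ along which $f\le f(y)$. For $0\le t<\ell_0$ and $0\le\rho\le2w$,*
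$$f[\gamma(t)+\rho e]-f(y)\le V(e)+\frac{2\rho^p}{\psi(t)^{p-1}}.$$

*Proof.* The left side is at most $2\rho$ by (2.1), which settles the case $\rho\ge\psi(t)$. It remains to show that
$$\Phi(t,z)=f[\gamma(t)+z\psi(t)e]-f(y)-2\psi(t)z^p$$
is at most $V(e)$ on $[0,\ell_0]\times[0,1]$. This holds on the side $t=0$ by definition. On the other three sides, $\Phi\le0$. So it suffices to exclude an interior maximum $(t_0,z_0)$.

Let $a$ solve $a''=-a$ with $a(t_0)=z_0\psi(t_0)$ and $a'(t_0)=z_0\psi'(t_0)$. Put
$$P=\gamma+ae,\qquad\beta=2a^p/\psi^{p-1}.$$
Then $f[P(t)]-\beta(t)$ has a local maximum at $t_0$.

At $t_0$ we have $|a|\le2w$ and $|a'|\le\omega w$, both at most $\frac1{16}$. So $P$ and $P'$ are linearly independent. Since $P''=-P$, the point $[P]$ moves along a great circle, with speed a positive constant times $\|P\|^{-2}$. The function $f[P]$ is convex in arclength. Hence the second derivative of $\beta$ in arclength is nonnegative at $t_0$, that is,
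$$\|P\|^2\beta''+2\langle P,P'\rangle\beta'\ge0. \tag{5.2}$$

The ratio $a/\psi$ is stationary at $t_0$. By (power rule) and (5.1), at that point
$$|\beta'|=2z_0^p|\psi'|\le2z_0^p\,\omega w,\qquad\beta''=-2z_0^p\,pw\eta.$$
Also $\|P\|\ge\frac12$ and $|\langle P,P'\rangle|\le|a|+|a'|+|aa'|\le4\omega w$. The left side of (5.2) is therefore at most
$$2z_0^p\,w\,\big(-p\eta/4+8\omega^2w\big)<0,$$
a contradiction. ∎

### 5.2 The probing procedure

As $\tau\downarrow0$,
$$\chi:=\cos^p\tau\,\Big(\frac{\psi_0}{\psi(\tau)}\Big)^{p-1}=1-\frac{p\eta}{2(1+\eta)}\tau^2+O(\tau^4).$$
Fix $0<\tau<\min\{1,\ell_0\}$ with $\chi<1$. Then fix $\xi\in(\frac12,1)$ with $\xi^p>\chi$. Set
$$A=\frac{8}{1/\xi-1}>1,\qquad c_1=8^{-1/(p-1)},\qquad s_0=\frac{\xi c_1\psi_0\,\mu}{4}.$$
Let $J$ be the least integer with $2\psi_0\xi^J\le s_0$, so that $J=O(\log\kappa)$. Define the grid $G=\{1,\xi,\dots,\xi^J\}$ and the *score*
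$$s(e,z)=\phi_e(z)-2\psi_0(\xi z)^p.$$

**Probe$(y)$.**

1. Query $y$ and receive a subgradient $g$. If $\|g\|\le\mu^{1-1/p}$, return $g$.
2. Set $e=g/\|g\|$. Query $[y+z\psi_0e]$ for every $z\in G$. Select a $z$ of largest score, and replace $g$ by the subgradient received there.
3. If $\|g\|\le Az^{p-1}$, return $g$. Otherwise go back to step 2.

**Lemma 5.2.** *For every $y\in B(o,r)$, Probe$(y)$ stops after $O(\log^2\kappa)$ queries. Suppose also that $\operatorname{dist}(y,x^*)\ge\ell_0$, and let $u$ be the unit direction from $y$ to $x^*$. Then the returned vector is nonzero, and*
$$\langle g,u\rangle\le-c_2\,\mu^{1/p}\|g\|$$
*for a constant $c_2\in(0,1]$.*

*Proof.* If step 1 returns, sharpness gives $\langle g,u\rangle\le-\mu\le-\mu^{1/p}\|g\|$. So assume that it does not. Every use of (2.2) below involves points at distance at most $\tau+8w<\pi/2$, so its factor lies in $[\frac12,4]$.

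**The first score is at least $s_0$.** Put $\bar z=c_1\mu^{1/p}$. Since $\xi^J\le\bar z<1$, the grid contains a point $z\in[\xi\bar z,\bar z]$. For the first direction $e$, (2.2) gives $\phi_e(z)\ge\frac12\psi_0z\mu^{1-1/p}$. The penalty in the score is at most $2\psi_0z\bar z^{p-1}=\frac14\psi_0z\mu^{1-1/p}$. Hence
$$s(e,z)\ge\tfrac14\psi_0z\mu^{1-1/p}\ge s_0.$$

**Scores grow geometrically.** Let $(e,z,g)$ be the result of step 2, and put $P=y+z\psi_0e$. The subgradient inequality at $[P]$ and (2.1) give
$$s(e,z)\le\phi_e(z)\le2\psi_0z\|g\|. \tag{5.3}$$
Suppose step 3 does not return. Then $Az^{p-1}<\|g\|\le1$, so $z<1$ and $z'=z/\xi$ lies in $G$. For $e'=g/\|g\|$ and $P'=y+z'\psi_0e'$,
$$\langle g,P'-P\rangle\ge\psi_0(z'-z)\|g\|=\frac{8\psi_0z\|g\|}{A}.$$
By (2.2), $\phi_{e'}(z')\ge\phi_e(z)+4\psi_0z\|g\|/A$. The penalty at $z'$ is $2\psi_0z^p\le2\psi_0z\|g\|/A$. With (5.3), this yields
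$$s(e',z')\ge\phi_e(z)+\frac{2\psi_0z\|g\|}{A}\ge\Big(1+\frac1A\Big)s(e,z).$$
Scores never exceed $2\psi_0$. So step 2 runs $O(\log\kappa)$ times, with $O(\log\kappa)$ queries each time.

From now on, let $(e,z,g)$ be the final triple, and let $s=s(e,z)\ge s_0$. By (5.3) and the stopping rule, $g\ne0$ and $s_0\le2A\psi_0z^p$. Thus
$$z\ge c_3\,\mu^{1/p} \tag{5.4}$$
for a constant $c_3>0$.

**The final score bounds $V(e)$.** We may assume $V(e)>0$. Let $z^*$ attain it. If $z^*\le\xi^J$, then $V(e)\le2\psi_0\xi^J\le s_0\le s$.

Otherwise choose $z''\in G$ with $\xi z''\le z^*\le z''$. The point $[y+z^*\psi_0e]$ lies on the segment from $y$ to $[y+z''\psi_0e]$, and $\phi_e(z^*)>0$. Convexity gives $\phi_e(z'')\ge\phi_e(z^*)$. Hence $V(e)\le s(e,z'')\le s$.

**The direction of $g$.** Let $\gamma(t)=\cos t\,y+\sin t\,u$. On $[0,\ell_0]$ it is part of the segment to $x^*$, so Lemma 5.1 applies. Put
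$$Q=\cos\tau\,P+\sin\tau\,u=\gamma(\tau)+(z\psi_0\cos\tau)\,e.$$
Lemma 5.1 and the definition of the score give
$$f[Q]-f(y)\le s+2\chi\psi_0z^p,\qquad f[P]-f(y)=s+2\xi^p\psi_0z^p.$$
Since $\langle g,P\rangle=0$, we have $\langle g,Q-P\rangle=\sin\tau\,\langle g,u\rangle$. By (2.2),
$$c_{P,Q}\sin\tau\,\langle g,u\rangle\le-2(\xi^p-\chi)\psi_0z^p.$$
Finally, $z^p\ge z\|g\|/A$ by the stopping rule. Together with (5.4), this proves the claim. ∎

### 5.3 The localization algorithm

**Proof of the upper bound in Theorem 1.3.** Put $m=c_2\mu^{1/p}$ and $h=\min\{\ell_0m,\ \ell-\ell_0\}$. Start at $y_0=o$. At step $k$, run Probe$(y_k)$ and project the returned vector orthogonally onto $\mathrm T_{y_k}\mathbb S^d$. Let $n_k$ be the normalized projection, or $0$ if the projection vanishes. Set
$$y_{k+1}=\Pi\big(\exp_{y_k}(-hn_k)\big),$$
where $\Pi$ projects onto $B(o,r)$.

Let $D_k=\operatorname{dist}(y_k,x^*)$, and assume inductively that $D_k\le r$. There are two cases.

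- If $D_k\ge\ell_0$, Lemma 5.2 gives $\langle n_k,u\rangle\le-m$, because tangential projection preserves $\langle g,u\rangle$ and does not increase $\|g\|$. By (hinge) and (projection),
$$D_{k+1}^2\le D_k^2-2h\ell_0m+h^2\le D_k^2-h^2.$$
- If $D_k<\ell_0$, the triangle inequality and (projection) give $D_{k+1}\le\ell_0+h\le\ell$.

In both cases $D_{k+1}\le r$. Within $\lceil r^2/h^2\rceil$ steps, $D_k$ drops below $\ell_0$, and afterwards it never exceeds $\ell$. The last iterate therefore solves (Loc), and
$$N_{\kappa,r,\ell}=O\big(\kappa^{2/p}\log^2\kappa\big),\qquad\frac2p=2-\frac{2}{\omega^2}.$$
Letting $\omega\downarrow\pi/(2\ell)$ gives the exponent $2-8\ell^2/\pi^2$. Since $N^{\rm rand}_{\kappa,r,\ell}\le N_{\kappa,r,\ell}$, this and Section 4.4 prove the theorem. ∎

## 6 Perspectives

Our upper bounds use convexity in a neighborhood of the geodesic to the minimizer, and they use exact subgradients. They say nothing about objectives defined only on a thin convex set, or about noisy oracles.

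Three questions remain open here. First, the lower bounds are proved only for the round sphere. We do not know whether Theorem 1.2 is tight on every high-dimensional manifold of pinched positive curvature. Second, the probing procedure uses the linear structure of $\mathbb R^{d+1}$. It is unclear whether the exponent $2-8\ell^2/\pi^2$ can be attained under a lower curvature bound alone. Third, Theorem 1.1 determines the order $M/\sqrt{T\log T}$ of the optimal error, but not its leading constant.

## References

B. Andrews and J. Clutterbuck. Sharp modulus of continuity for parabolic equations on manifolds and lower bounds for the first eigenvalue. *Analysis & PDE* 6, 2013.

G. C. Bento, O. P. Ferreira and J. G. Melo. Iteration-complexity of gradient, subgradient and proximal point methods on Riemannian manifolds. *J. Optim. Theory Appl.* 173, 2017. arXiv:1609.04869.

G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Trans. Inform. Theory* 63, 2017.

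J. Cheeger and D. Ebin. *Comparison Theorems in Riemannian Geometry*. North-Holland, 1975.

J. Cheeger and D. Gromoll. On the structure of complete manifolds of nonnegative curvature. *Ann. of Math.* 96, 1972.

C. Criscitiello. Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815, 2026.

C. Criscitiello and N. Boumal. Curvature and complexity: Better lower bounds for geodesically convex optimization. *COLT*, 2023. arXiv:2306.02959.

C. Criscitiello, D. Martínez-Rubio and N. Boumal. Open problem: Polynomial linearly-convergent method for g-convex optimization? *COLT*, 2023.

O. P. Ferreira and P. R. Oliveira. Subgradient algorithm on Riemannian manifolds. *J. Optim. Theory Appl.* 97, 1998.

P. Foret, A. Kleiner, H. Mobahi and B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. *ICLR*, 2021.

W. S. Kendall. Convexity and the hemisphere. *J. London Math. Soc.* 43, 1991.

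N. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. *Indiana Univ. Math. J.* 32, 1983.

D. Martínez-Rubio. Global Riemannian acceleration in hyperbolic and spherical spaces. *ALT*, 2022.

A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

J. Picard. Martingales on Riemannian manifolds with prescribed limit. *J. Funct. Anal.* 99, 1991.

C. Udrişte. *Convex Functions and Optimization Methods on Riemannian Manifolds*. Kluwer, 1994.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Geodesically convex optimization in hyperbolic space: Matching lower bounds. arXiv:2610.12184, 2026.

H. Zhang and S. Sra. First-order methods for geodesically convex optimization. *COLT*, 2016. arXiv:1602.06053.
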